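\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition*}{Definition}

\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\e}{\varepsilon}
\newcommand{\ms}{\mathscr}
\newcommand{\bb}{\mathbf}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}

\title{Learning low-degree functions under a moment bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many random queries are needed to learn, with $L_2$-accuracy $\e$, a function $f:\{-1,1\}^n\to\R$ of degree at most $d$ with $\|f\|_{L_p}\le1$, where $p\ge 2$. Outside at most $d$ critical values of $\e$, the answer is of order $n^{\lfloor d/s\rfloor}+\log n$, where $s$ is the least degree of a polynomial in Gaussian variables which has $L_p$-norm one and variance greater than $\e$. For $\e\le\frac12$ we show that $s\asymp 1+p\e$. We also solve the problem when $L_p$ is replaced by an arbitrary Orlicz space.
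\end{abstract}

\maketitle

\section{Introduction}

We equip the hypercube $\{-1,1\}^n$ with the uniform probability measure. The Walsh functions $w_S(x)=\prod_{i\in S}x_i$ then form an orthonormal basis, and we write
\begin{equation}
f=\sum_{S\subseteq\{1,\ldots,n\}}\hat f(S)w_S\qquad\text{and}\qquad \partial_if\eqdef\sum_{S\ni i}\hat f(S)w_{S\setminus\{i\}}.
\end{equation}
The degree of $f$ is the largest size of a set $S$ with $\hat f(S)\neq0$. If all such sets have size $j$, then $f$ is homogeneous of degree $j$.

\subsection{Learning without a uniform bound}

A \emph{random query} to $f$ is a pair $(X,f(X))$ with $X$ uniform on the hypercube. For a class $\ms C$ of functions, let $\Q(\ms C,\e,\delta)$ be the least $N$ for which some (measurable, possibly randomized) algorithm turns $N$ independent random queries to any $f\in\ms C$ into a function $h$ that satisfies $\|h-f\|_{L_2}^2<\e$ with probability at least $1-\delta$. We study this quantity for the classes
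\begin{equation}
\ms C_p^{n,d}\eqdef\big\{f:\{-1,1\}^n\to\R:\ \deg f\le d,\ \|f\|_{L_p}\le1\big\},\qquad 2\le p\le\infty.
\end{equation}

The two endpoints behave very differently. The class $\ms C_2^{n,d}$ is a Euclidean ball whose dimension is of order $n^d$, and little is lost by estimating all the coefficients, as Linial, Mansour and Nisan did \cite{LMN93}. For $p=\infty$, Eskenazis and Ivanisvili \cite{EI22} deduced from the Bohnenblust--Hille inequality of \cite{DMP19} that $O_{\e,\delta,d}(\log n)$ queries are enough. This order is optimal \cite{EIS23}. The result has since been carried over to cyclic groups and quantum observables \cite{KSVZ,VZ}, and its dependence on $d$ has improved along with the Bohnenblust--Hille constants \cite{Iva26,STV26}. All of these works assume a uniform bound.

We ask how much of this assumption is needed. \emph{How many bounded moments make logarithmic learning possible, and how does the complexity pass from $n^d$ to $\log n$ as $p$ grows?} The Bohnenblust--Hille inequality cannot decide this. By hypercontractivity, $\ms C_p^{n,d}$ contains the ball $(p-1)^{-d/2}\ms C_2^{n,d}$, so for finite $p$ its Fourier coefficients obey no dimension-free bound in any $\ell_q$ with $q<2$.

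The answer is governed by an extremal problem which involves neither $n$ nor $d$. Let $G_1,G_2,\ldots$ be independent standard Gaussian variables and, for an integer $s\ge0$, put
\begin{equation}\label{eq:v}
v_s(p)\eqdef\sup\big\{\Var P(G_1,\ldots,G_m):\ m\in\N,\ \deg P\le s,\ \E|P(G_1,\ldots,G_m)|^p\le1\big\},
\end{equation}
where $P$ ranges over real polynomials. Then $v_0(p)=0$ and $v_1(p)=\|G_1\|_{L_p}^{-2}$. The sequence is nondecreasing, and we shall see that it tends to $1$.

\begin{theorem}\label{thm:Lp}
Fix $p\in[2,\infty)$, $d\in\N$ and $\e,\delta\in(0,1)$ with $\e\notin\{v_1(p),\ldots,v_d(p)\}$. Let $s$ be the least integer for which $v_s(p)>\e$. Then, as $n\to\infty$,
\begin{equation}
\Q(\ms C_p^{n,d},\e,\delta)\asymp\begin{cases}n^{\lfloor d/s\rfloor},&\text{if }s\le d,\\ \log n,&\text{if }s>d,\end{cases}
\end{equation}
with implied constants independent of $n$. Moreover, there are universal constants $c,C>0$ such that $c(1+p\e)\le s\le C(1+p\e)$ whenever $\e\le\frac12$.
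\end{theorem}

For $\e\le\frac12$, the number of moments needed for logarithmic learning is therefore of order $d/\e$. Before that point the complexity falls by jumps, and only the exponents $d,\lfloor d/2\rfloor,\lfloor d/3\rfloor,\ldots$ can appear. For example, we shall see in Section \ref{sec:3} that for every $d\ge3$,
\begin{equation}\label{eq:p4}
\Q(\ms C_4^{n,d},\e,\delta)\asymp\begin{cases}n^d,&\text{if }\e<1/\sqrt3,\\ n^{\lfloor d/3\rfloor},&\text{if }1/\sqrt3<\e\le0.72.\end{cases}
\end{equation}

\subsection{Gaussian models of Walsh polynomials}

Theorem \ref{thm:Lp} comes from a result that applies to every Orlicz norm. A \emph{Young function} is an even, convex, lower semicontinuous function $\varphi:\R\to[0,\infty]$ with $\varphi(0)=0$ which is not identically zero. We denote by $\ms C_\varphi^{n,d}$ the class of functions on $\{-1,1\}^n$ of degree at most $d$ with $\E\varphi(f)\le1$.

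\begin{definition*}
Let $Y_1,\ldots,Y_\ell$ be uniform signs and $Z_1,\ldots,Z_m$ standard Gaussian variables, all independent. Give every $Y_i$ the weight $1$ and every $Z_a$ some weight $\kappa_a\in\{1,\ldots,d\}$. A \emph{model of degree $d$} is a polynomial $\Phi=\Phi(Y,Z)$ all of whose monomials have total weight at most $d$. We write $\E_{<k}\Phi$ for the model obtained by integrating out the Gaussian variables of weight at least $k$.
\end{definition*}

A Gaussian variable of weight $j$ stands for a generic homogeneous function of degree $j$, which takes about $n^j$ queries to learn. A sign stands for a coordinate, which takes about $\log n$ queries. This leads us to the thresholds
\begin{equation}\label{eq:thresholds}
\e_k=\e_k(\varphi,d)\eqdef\sup\big\{\E(\Phi-\E_{<k}\Phi)^2:\ \Phi\text{ is a model of degree }d,\ \E\varphi(\Phi)\le1\big\},
\end{equation}
where $\ell$, $m$ and the weights are arbitrary. Note that $\e_1\ge\e_2\ge\cdots\ge\e_{d+1}=0$.

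\begin{theorem}\label{thm:main}
Fix a Young function $\varphi$, $d\in\N$ and $\e>0$. There is $K=K(\varphi,d,\e)\in(0,\infty)$ such that the following hold for every $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $0\le k\le d$ and $\e>\e_{k+1}$, then $\Q(\ms C_\varphi^{n,d},\e,\delta)\le K\big(n^k+\log(n/\delta)\big)$ for every $n$.
\item[(ii)] If $1\le k\le d$ and $\e<\e_k$, then $\Q(\ms C_\varphi^{n,d},\e,\delta)\ge(1-\delta)n^k/K$ for all large $n$.
\end{enumerate}
\end{theorem}

Bounded functions correspond to the Young function that vanishes on $[-1,1]$ and is infinite elsewhere. In that case $\e_1=0$, because a bounded polynomial on $\R^m$ is constant. This explains the logarithm of \cite{EI22}, though it gives no explicit constant. In the logarithmic regime we obtain explicit constants and an efficient algorithm from the following Bernstein-type inequality. The resulting dependence on $\e$ and $n$ is the same as in \cite{EI22}.

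\begin{theorem}\label{thm:bernstein}
There are universal constants $C_0,C\ge1$ such that for $p\in[2,\infty)$, every $f\in\ms C_p^{n,d}$ satisfies
\begin{equation}\label{eq:bernstein}
\sum_{i=1}^n\E\min\big\{|\partial_if|^2,p^{-2}\big\}\le\frac{C_0d}{p}.
\end{equation}
Consequently, there is a set $J$ of at most $4C_09^ddp$ coordinates with $\sum_{S\not\subseteq J}\hat f(S)^2\le2C_0d/p$. If $n\ge2$, $\e,\delta\in(0,1)$ and $p\ge4C_0d/\e$, then thresholding estimated Fourier coefficients learns $\ms C_p^{n,d}$ from $C^{d^2}\e^{-d-1}\log(n/\delta)$ random queries.
\end{theorem}

The closest predecessor of Theorem \ref{thm:bernstein} is the large deviation estimate of Dinur, Friedgut, Kindler and O'Donnell \cite{DFKO07}. In the sharp form of O'Donnell and Zhao \cite{OZ16}, it leads to approximation by a function of boundedly many coordinates when $p$ is of order $d^2/\e$. Our range $p\gtrsim d/\e$ is optimal by Theorem \ref{thm:Lp}. For $d=1$, the splitting into a few large coefficients and a remainder of $\ell_2$-norm $O(p^{-1/2})$ is classical \cite{Hit93}. We know of no earlier work on the intermediate exponents or on the exact thresholds.

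The proof of Theorem \ref{thm:main}(i) uses the known principle that a polynomial of bounded degree can be decomposed into nearly independent, nearly Gaussian pieces. It is due to Kane \cite{Kan17} and De and Servedio \cite{DS18}; see also \cite{HMP23}. We prove the version that we need (Lemma \ref{lem:structure}) with ultraproducts, in the spirit of \cite{ESS19}. Our contribution is to show that the degrees of the pieces determine the query complexity, with matching thresholds on both sides, and to analyze the resulting extremal problem.

Section \ref{sec:2} contains the proofs of Theorems \ref{thm:main}, \ref{thm:bernstein} and \ref{thm:Lp}, in this order. In Section \ref{sec:3} we compute some thresholds and identify the Orlicz classes that can be learned from $O(\log n)$ queries at every accuracy.

\section{Proofs}\label{sec:2}

The letter $K$ denotes finite constants which may change from line to line but never depend on the dimension or on $\delta$. We use three standard facts. First, if $F$ has degree at most $m$ and $q\ge2$, then by Parseval's identity and \cite[Theorems 9.21 and 9.22]{OD14},
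\begin{equation}\label{eq:hyper}
\sum_i\|\partial_iF\|_{L_2}^2\le m\|F\|_{L_2}^2,\qquad\|F\|_{L_q}\le(q-1)^{m/2}\|F\|_{L_2},\qquad\|F\|_{L_2}\le e^m\|F\|_{L_1}.
\end{equation}
A Young function grows at least linearly, so $\ms C_\varphi^{n,d}$ is bounded in $L_2$, uniformly in $n$.

Second, suppose that we are given $L$ functions of a random query, each of variance at most $\sigma^2$. Then
\begin{equation}\label{eq:mom}
O\big((1+\sigma^2/b^2)\log(2L/\delta)\big)
\end{equation}
queries suffice to estimate all their means to within $b$, with probability at least $1-\delta$. Indeed, one takes the median of the averages over blocks of length $\lceil4\sigma^2/b^2\rceil$ and applies the inequalities of Chebyshev and Hoeffding.

Third, let $(Z_a,Z_a')_{a\le m}$ be independent Gaussian pairs with standard marginals and correlations in $[-\rho,\rho]$. Expansion in Hermite polynomials shows that for square integrable $F$ and $F'$,
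\begin{equation}\label{eq:corr}
\big|\mathrm{Cov}\big(F(Z),F'(Z')\big)\big|\le\rho\sqrt{\Var F(Z)\,\Var F'(Z')}.
\end{equation}

We begin by describing the limits of low-degree functions. Fix dimensions $(n_\nu)_{\nu\in\N}$ and a nonprincipal ultrafilter $\ms U$ on $\N$. Let $\ms A$ be the space of sequences $\bb F=(F_\nu)$ of functions $F_\nu:\{-1,1\}^{n_\nu}\to\R$ with bounded degrees and bounded $L_2$-norms, two sequences being identified if $\lim_{\ms U}\|F_\nu-F'_\nu\|_{L_2}=0$. Put
\begin{equation}
\bb E\,\bb F\eqdef\lim_{\ms U}\E F_\nu\qquad\text{and}\qquad\langle\bb F,\bb F'\rangle\eqdef\bb E[\bb F\bb F'].
\end{equation}
By \eqref{eq:hyper}, $\ms A$ is an algebra, and multiplication is continuous on the elements of any bounded degree. The sequences of homogeneous functions of degree $j$ form a subspace $\ms H_j$, which is complete because it is an ultraproduct of Hilbert spaces.

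A \emph{coordinate} is an element of the form $(x_{i_\nu})_\nu$. An element of $\ms H_1$ is \emph{regular} if it is orthogonal to all coordinates. For $j\ge2$, an element of $\ms H_j$ is \emph{regular} if it is orthogonal to all products $\bb a\bb b$ with $\bb a\in\ms H_{j-t}$, $\bb b\in\ms H_t$ and $0<t<j$. We give coordinates the weight $1$ and regular elements of $\ms H_j$ the weight $j$.

Part (b) of the next lemma is a central limit theorem of the type proved in \cite{dJ90,NPR10}. We derive it by integration by parts, as is done for Gaussian chaos in \cite{NO08}.

\begin{lemma}\label{lem:structure}
{\rm(a)} The polynomials of total weight at most $j$ in coordinates and regular elements are dense in $\ms H_0\oplus\cdots\oplus\ms H_j$.

{\rm(b)} Let $\bb y_1,\ldots,\bb y_\ell$ be distinct coordinates and let $\bb q_a\in\ms H_{\kappa_a}$, $a\le m$, be orthonormal regular elements. Then $\bb E\,\Psi(\bb y,\bb q)=\E\Psi(Y,Z)$ for every polynomial $\Psi$, and the random vectors $(y_\nu,q_\nu)$ converge in law to $(Y,Z)$ along $\ms U$.
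\end{lemma}

\begin{proof}
(a) Let $\ms P_j$ be the closure of the polynomials in question. The claim is clear for $j\le1$. Let $j\ge2$ and assume it for smaller indices. By continuity of multiplication, $\ms P_j$ contains every product $\bb a\bb b$ as above. It also contains $\ms H_0,\ldots,\ms H_{j-1}$, and hence the $\ms H_j$-component of $\bb a\bb b$. The orthogonal complement of these components in $\ms H_j$ consists of the regular elements, which lie in $\ms P_j$ by definition. Thus $\ms H_j\subseteq\ms P_j$.

(b) For a homogeneous function $q$ of degree $j$ and $0<t\le j$, let $M_t(q)$ be the matrix indexed by the sets $A,B$ with $|A|=j-t$ and $|B|=t$, whose entry is $\hat q(A\cup B)$ if $A\cap B=\emptyset$ and $0$ otherwise. Its operator norm is the maximum of $\E[qab]$ over homogeneous $a,b$ of degrees $j-t$ and $t$ in the unit ball of $L_2$. Choosing maximizers for each $\nu$, we see that a regular $\bb q\in\ms H_j$ satisfies
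\begin{equation}\label{eq:regular}
\lim_{\ms U}\|M_t(q_\nu)\|_{\mathrm{op}}=0\quad(0<t<j)\qquad\text{and}\qquad\lim_{\ms U}\max_i\|\partial_iq_\nu\|_{L_2}=0.
\end{equation}
For $j=1$ the second statement follows from the definition. For $j\ge2$ it follows from the first, since $\|\partial_iq\|_{L_2}$ is the length of a column of $M_1(q)$.

Put $\Gamma(F,F')=\sum_i\partial_iF\,\partial_iF'$. By \eqref{eq:hyper}, this defines a symmetric bilinear map on $\ms A$. The product rule on the hypercube reads $\partial_i(FF')=F\partial_iF'+F'\partial_iF-2x_i\partial_iF\partial_iF'$. For functions of bounded degree, \eqref{eq:hyper} gives
\begin{equation*}
\Big\|\sum_ix_i\,\partial_iq\,\partial_iF\,\partial_iF'\Big\|_{L_2}\le\sum_i\|\partial_iq\|_{L_6}\|\partial_iF\|_{L_6}\|\partial_iF'\|_{L_6}\le K\max_i\|\partial_iq\|_{L_2}\|F\|_{L_2}\|F'\|_{L_2}.
\end{equation*}
Hence, by \eqref{eq:regular}, $\Gamma(\bb q_a,\cdot)$ is a derivation of $\ms A$, and it vanishes on coordinates.

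Next, let $q,q'$ be homogeneous of degrees $j\ge j'$. Then
\begin{equation}
\Gamma(q,q')=\sum_{S,T}|S\cap T|\,\hat q(S)\,\hat q'(T)\,w_{S\triangle T}.
\end{equation}
The terms with $|S\cap T|=j$ add up to $j\,\E[qq']$. For $0<t<j$ with $t\le j'$, the terms with $|S\cap T|=t$ add up to
\begin{equation}
t\sum_{A\cap A'=\emptyset}\big(M_t(q)M_t(q')^{\top}\big)(A,A')\,w_{A\cup A'}.
\end{equation}
Each Walsh function appears here boundedly many times, so the $L_2$-norm of this sum is at most $K\|M_t(q)\|_{\mathrm{op}}\|q'\|_{L_2}$. By \eqref{eq:regular} and symmetry, $\Gamma(\bb q_a,\bb q_b)$ equals $\kappa_a$ if $a=b$ and $0$ otherwise.

Finally, Parseval's identity gives $\bb E\,\Gamma(\bb q_a,\bb F)=\kappa_a\bb E[\bb q_a\bb F]$ for every $\bb F\in\ms A$. Combining these facts,
\begin{equation}
\bb E\big[\bb q_a\Psi(\bb y,\bb q)\big]=\bb E\Big[\frac{\partial\Psi}{\partial z_a}(\bb y,\bb q)\Big].
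\end{equation}
The moments of $(Y,Z)$ obey the same recursion. By induction on the degree in $z$, it remains to consider polynomials in $y$ alone. For those the claim holds because distinct coordinates have distinct indices for $\ms U$-almost all $\nu$. Convergence in law follows by the method of moments.
\end{proof}

\begin{proposition}\label{prop:net}
If $0\le k\le d$ and $\e>\e_{k+1}$, then for every $n$ the class $\ms C_\varphi^{n,d}$ can be covered by at most $\exp(K(n^k+\log n))$ balls of radius $\sqrt\e$ in $L_2$, where $K=K(\varphi,d,\e)$.
\end{proposition}

\begin{proof}
For $M\in\N$, let $\Sigma_M^n$ be the set of functions $\Psi(u_1,\ldots,u_M)$ on $\{-1,1\}^n$, where $\Psi$ is a polynomial of degree at most $d$ with coefficients in $[-M,M]$, and each $u_i$ is either one of $x_1,\ldots,x_n$ or a function of degree at most $k$ with $\|u_i\|_{L_2}\le M$. Fix $\e'\in(\e_{k+1},\e)$. We claim that for some $M$,
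\begin{equation}\label{eq:claim}
\forall\ n\in\N,\quad\forall\ f\in\ms C_\varphi^{n,d},\qquad\mathrm{dist}_{L_2}(f,\Sigma_M^n)^2<\e'.
\end{equation}

Otherwise, for every $\nu$ there is $f_\nu\in\ms C_\varphi^{n_\nu,d}$ with $\mathrm{dist}_{L_2}(f_\nu,\Sigma_\nu^{n_\nu})^2\ge\e'$. Let $\bb f=(f_\nu)\in\ms A$. By Lemma \ref{lem:structure}(a), $\bb f=\lim_{r\to\infty}\Phi_r(\bb y,\bb q)$, where the $\Phi_r$ are polynomials of total weight at most $d$ in a countable family of distinct coordinates $\bb y_i$ and regular elements $\bb q_a$. After applying the Gram--Schmidt process within each $\ms H_j$, we may assume that the $\bb q_a$ are orthonormal. Let $(Y,Z)$ be the corresponding countable family of independent signs and Gaussian variables. By Lemma \ref{lem:structure}(b), the sequence $\Phi_r(Y,Z)$ converges in $L_2$ to a random variable $\Phi_\infty$, and for every polynomial $\Psi$,
\begin{equation}\label{eq:isometry}
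\|\bb f-\Psi(\bb y,\bb q)\|=\|\Phi_\infty-\Psi(Y,Z)\|_{L_2}.
\end{equation}

Let $\psi\le\varphi$ be bounded and Lipschitz. Convergence in law gives $\E\psi(\Phi_r(Y,Z))=\lim_{\ms U}\E\psi(\Phi_r(y_\nu,q_\nu))$. Letting $r\to\infty$, we get $\E\psi(\Phi_\infty)=\lim_{\ms U}\E\psi(f_\nu)\le1$. Being nonnegative and lower semicontinuous, $\varphi$ is an increasing limit of such functions $\psi$. Therefore $\E\varphi(\Phi_\infty)\le1$.

Let $\Phi$ be the conditional expectation of $\Phi_\infty$ given finitely many of the variables, chosen so that $\|\Phi-\Phi_\infty\|_{L_2}<\sqrt{\e'}-\sqrt{\e_{k+1}}$. The conditional expectations of the $\Phi_r$ lie in the finite-dimensional space of models of degree $d$ in these variables, so $\Phi$ is such a model too. Jensen's inequality gives $\E\varphi(\Phi)\le1$. By \eqref{eq:thresholds} and \eqref{eq:isometry}, the polynomial $\Psi=\E_{<k+1}\Phi$ satisfies
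\begin{equation}
\lim_{\ms U}\|f_\nu-\Psi(y_\nu,q_\nu)\|_{L_2}\le\|\Phi_\infty-\Phi\|_{L_2}+\sqrt{\e_{k+1}}<\sqrt{\e'}.
\end{equation}
But $\Psi$ is a fixed polynomial which involves only signs and Gaussian variables of weight at most $k$. Hence $\Psi(y_\nu,q_\nu)\in\Sigma_\nu^{n_\nu}$ for all large $\nu$. This contradiction proves \eqref{eq:claim}.

By H\"older's inequality and \eqref{eq:hyper}, the function $\Psi(u_1,\ldots,u_M)\in\Sigma_M^n$ depends in a Lipschitz way, in $L_2$, on the $u_i$ and on the coefficients of $\Psi$. The Lipschitz constant depends only on $M$ and $d$. Each $u_i$ is one of $n$ coordinates or lies in a Euclidean ball of dimension at most $(n+1)^k$. The volumetric bound for nets thus gives a $(\sqrt\e-\sqrt{\e'})$-net of $\Sigma_M^n$ with at most $\exp(K(n^k+\log n))$ points. Together with \eqref{eq:claim}, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
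(i) Suppose that $\ms C_\varphi^{n,d}$ is covered by $L$ balls of radius $\sqrt{\e'}$, where $\e'<\e$. Project the centers onto the functions of degree at most $d$ and discard the balls that miss the class. The remaining centers $h$ have bounded $L_2$-norm, so by \eqref{eq:hyper} the variables $(f(X)-h(X))^2$ have variance at most $K$. Using \eqref{eq:mom}, estimate all the numbers $\|f-h\|_{L_2}^2$ to within $(\e-\e')/3$ and output a center with the least estimate. Its error is less than $\e$, and so
\begin{equation}\label{eq:cover-learn}
\Q(\ms C_\varphi^{n,d},\e,\delta)\le K\log(2L/\delta).
\end{equation}
It remains to apply Proposition \ref{prop:net} with some $\e'\in(\e_{k+1},\e)$.

\smallskip

(ii) Choose a model $\Phi$ of degree $d$ with $\E\varphi(\Phi)\le1$ for which $\Psi=\Phi-\E_{<k}\Phi$ satisfies $V\eqdef\E\Psi^2>\e$. Multiplying $\Phi$ by a number slightly less than $1$, we may assume that $\E\varphi(\Phi)<1$. Call an index $a$ \emph{heavy} if $\kappa_a\ge k$ and \emph{light} otherwise. For $n>\max\{d,\ell\}$ and $1\le j\le d$, consider the unit vectors
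\begin{equation}
\xi_j(x)\eqdef\binom nj^{-1/2}\big(w_S(x)\big)_{|S|=j},\qquad\text{and let}\qquad\rho(x,x')\eqdef\max_{1\le j\le d}|\langle\xi_j(x),\xi_j(x')\rangle|.
\end{equation}
We write $\E_x$ for the average over the hypercube. Since $\E_x\xi_j(x)\xi_j(x)^\top=\binom nj^{-1}\mathrm{Id}$, we have $\E_{x,x'}\rho(x,x')^2\le d/n$. Let $g=(g_1,\ldots,g_m)$ consist of independent standard Gaussian vectors, with $g_a$ of dimension $\binom n{\kappa_a}$. To any function $F(y,z)$ we associate the random function
\begin{equation}
F^g(x)\eqdef F\big(x_1,\ldots,x_\ell,\langle g_1,\xi_{\kappa_1}(x)\rangle,\ldots,\langle g_m,\xi_{\kappa_m}(x)\rangle\big).
\end{equation}
For each fixed $x$, the last $m$ arguments form a standard Gaussian vector. Our target will be $f=\Phi^g$, which has degree at most $d$. We also put $u=\Psi^g$.

We first check that for every integrable $F$,
\begin{equation}\label{eq:lln}
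\lim_{n\to\infty}\E_g\big|\E_xF^g(x)-\E F(Y,Z)\big|=0.
\end{equation}
Since $\E_g\E_x|F^g(x)|=\E|F(Y,Z)|$, it suffices to treat bounded $F$. In that case $\E_xF^g(x)$ has mean $\E F(Y,Z)$ and, by \eqref{eq:corr}, variance at most $\|F\|_\infty^2\E_{x,x'}\rho(x,x')$, which tends to $0$. Applying \eqref{eq:lln} to $\varphi\circ\Phi$ and to $\Psi^2$, we find that with probability $1-o(1)$,
\begin{equation}\label{eq:typical}
f\in\ms C_\varphi^{n,d}\qquad\text{and}\qquad\|u\|_{L_2}^2>\frac{V+\e}2.
\end{equation}

Now run a learning algorithm on $f$, with query points $X_1,\ldots,X_N$ and output $h$. Let $\Pi_a$ be the orthogonal projection onto the span of $\xi_{\kappa_a}(X_1),\ldots,\xi_{\kappa_a}(X_N)$. Let $\ms G$ be the $\sigma$-algebra generated by the query points, the randomness of the algorithm, the light vectors $g_a$, and the projections $\Pi_ag_a$ of the heavy ones. The values $f(X_t)$ are $\ms G$-measurable, and so are the functions $h$ and $f-u$. Let $\eta$ be a $\ms G$-measurable unit vector of $L_2$ of which $h-(f-u)$ is a multiple. Then
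\begin{equation}\label{eq:error}
\|f-h\|_{L_2}^2\ge\|u\|_{L_2}^2-\langle u,\eta\rangle^2.
\end{equation}

To bound the last term, we resample the observed part of the heavy vectors. Let $g''$ be an independent copy of $g$. Put $g_a'=\Pi_ag_a''+(\mathrm{Id}-\Pi_a)g_a$ for heavy $a$ and $g_a'=g_a$ for light $a$, and let $u'=\Psi^{g'}$. Fix the query points and a point $x$. The vectors $z=(\langle g_a,\xi_{\kappa_a}(x)\rangle)_a$ and $z'=(\langle g'_a,\xi_{\kappa_a}(x)\rangle)_a$ are jointly Gaussian, each of them is standard, and
\begin{equation*}
\E|z-z'|^2=2\sum_{a\text{ heavy}}|\Pi_a\xi_{\kappa_a}(x)|^2.
\end{equation*}
We have $|\Psi(y,z)-\Psi(y,z')|\le K|z-z'|(1+|z|+|z'|)^d$ and $\E|z-z'|^4\le3(\E|z-z'|^2)^2$. The Cauchy--Schwarz inequality thus gives $\E(u(x)-u'(x))^2\le K\E|z-z'|^2$. As $\Pi_a$ has rank at most $N$, averaging over $x$ yields
\begin{equation}\label{eq:resample}
\E\|u-u'\|_{L_2}^2\le K\sum_{a\text{ heavy}}N\binom n{\kappa_a}^{-1}\le\frac{KN}{n^k}.
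\end{equation}

Conditionally on $\ms G$, the heavy $g_a'$ are independent standard Gaussian vectors. Since $\E_{<k}\Psi=0$, it follows that $\E[u'(x)\,|\,\ms G]=0$. By \eqref{eq:corr}, the kernel $\Lambda(x,x')=\E[u'(x)u'(x')\,|\,\ms G]$ satisfies $\Lambda(x,x')^2\le\rho(x,x')^2\Lambda(x,x)\Lambda(x',x')$. Also $\E\Lambda(x,x)^2\le\E u'(x)^4\le K$. Hence
\begin{equation}\label{eq:kernel}
\E\langle u',\eta\rangle^2=\E\,\E_{x,x'}\big[\eta(x)\eta(x')\Lambda(x,x')\big]\le\big(\E\,\E_{x,x'}\Lambda(x,x')^2\big)^{1/2}\le\frac K{\sqrt n}.
\end{equation}
If the algorithm has accuracy $\e$ and confidence $1-\delta$ on $\ms C_\varphi^{n,d}$, then \eqref{eq:typical}--\eqref{eq:kernel} and Markov's inequality give
\begin{equation*}
1-\delta-o(1)\le\mathbb P\Big\{\langle u,\eta\rangle^2>\frac{V-\e}2\Big\}\le K\Big(\frac N{n^k}+\frac1{\sqrt n}\Big).\qedhere
\end{equation*}
\end{proof}

The idea behind Theorem \ref{thm:bernstein} is that $e^{\ii\omega f}$ behaves like a polynomial of degree $O(pd)$ for all frequencies $\omega$ up to a constant multiple of $p$.

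\begin{proof}[Proof of Theorem \ref{thm:bernstein}]
Let $r$ be the largest odd integer with $r\le p/2$, so that $r\ge p/6$ and $\|f^r\|_{L_2}\le1$. For $0\le\omega\le\Omega\eqdef r/e$, write $e^{\ii\omega t}=T(t)+R(t)$, where $T$ is the Taylor polynomial of degree $r-1$ at $0$. Since $\omega^r\le r!$, we have $|R(t)|\le|t|^r$ and $|R'(t)|\le r|t|^{r-1}$. As $r$ is odd, the second bound gives
\begin{equation}\label{eq:remainder}
\forall\ a,b\in\R,\qquad|R(a)-R(b)|\le|a^r-b^r|.
\end{equation}
Consider the seminorm $\ms E(F)=(\sum_i\|\partial_iF\|_{L_2}^2)^{1/2}$. Recall that $|\partial_iF(x)|$ is half the modulus of the increment of $F$ along the $i$-th edge at $x$. By \eqref{eq:remainder} and \eqref{eq:hyper}, $\ms E(R(f))\le\ms E(f^r)\le\sqrt{rd}$. Moreover $\|T(f)\|_{L_2}\le1+\|f^r\|_{L_2}\le2$, so $\ms E(T(f))\le2\sqrt{rd}$. Therefore
\begin{equation}\label{eq:sine}
\sum_{i=1}^n\E\sin^2(\omega\,\partial_if)=\ms E(e^{\ii\omega f})^2\le9rd.
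\end{equation}
The average of $\sin^2(\omega t)$ over $\omega\in[0,\Omega]$ is $\frac12\big(1-\frac{\sin2\Omega t}{2\Omega t}\big)$, which is at least a universal multiple of $\min\{1,\Omega^2t^2\}$. Since $p/(6e)\le\Omega\le p$, averaging \eqref{eq:sine} proves \eqref{eq:bernstein}.

Let $W=|\partial_if|^2$ and $\tau=\frac129^{-d}p^{-2}$. By \eqref{eq:hyper}, $\E W^2\le9^d(\E W)^2$. If $\E W\le\tau$, then
\begin{equation}
\E\min\{W,p^{-2}\}\ge\E W-p^2\E W^2\ge\tfrac12\E W.
\end{equation}
If $\E W>\tau$, the same bound applied to $\tau W/\E W$ gives $\E\min\{W,p^{-2}\}\ge\tau/2$. By \eqref{eq:bernstein}, the set $J=\{i:\|\partial_if\|_{L_2}^2>\tau\}$ therefore has at most $4C_09^ddp$ elements, and
\begin{equation}\label{eq:junta}
\sum_{S\not\subseteq J}\hat f(S)^2\le\sum_{i\notin J}\|\partial_if\|_{L_2}^2\le\frac{2C_0d}p.
\end{equation}

For the last assertion we may decrease $p$ to $4C_0d/\e$. We use the thresholding algorithm of \cite{EI22}, with medians of averages in place of averages. Let $b^2=\frac\e{20}(1+4C_09^ddp)^{-d}$. The variables $f(X)w_S(X)$ have variance at most $1$. By \eqref{eq:mom}, with probability at least $1-\delta$, $C^{d^2}\e^{-d-1}\log(n/\delta)$ queries give numbers $\alpha_S$ with $|\alpha_S-\hat f(S)|\le b$ for all $|S|\le d$. Let $h$ be the sum of those terms $\alpha_Sw_S$ for which $|\alpha_S|\ge2b$. Whether or not $S$ is retained, we have $|\hat h(S)-\hat f(S)|\le\min\{3b,|\hat f(S)|\}$. By \eqref{eq:junta},
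\begin{equation*}
\|h-f\|_{L_2}^2\le9b^2(1+|J|)^d+\frac\e2<\e.\qedhere
\end{equation*}
\end{proof}

The same argument determines the order of the constants \eqref{eq:v}.

\begin{proposition}\label{prop:v}
There are universal constants $c_1,C_1>0$ such that for all $p\in[2,\infty)$ and $s\ge1$,
\begin{equation}\label{eq:vbounds}
c_1\min\Big\{1,\frac sp\Big\}\le v_s(p)\le\frac{400s}p,
\end{equation}
and $v_s(p)>\frac12$ whenever $s\ge C_1p$. Moreover, $v_s(p)\to1$ as $s\to\infty$.
\end{proposition}

\begin{proof}
Let $P$ be admissible in \eqref{eq:v}. In Gauss space, the seminorm $\ms E(F)=\|\nabla F\|_{L_2}$ also satisfies $\ms E(F)^2\le\deg F\cdot\|F\|_{L_2}^2$. The proof of \eqref{eq:sine} with $\omega=r/e$ therefore gives $(r/e)^2\|\nabla P\|_{L_2}^2\le9rs$. By the Poincar\'e inequality, $\Var P\le9e^2s/r\le54e^2s/p\le400s/p$.

For the lower bounds, let $G=G_1$ and consider the odd function $\Theta$ with
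\begin{equation}
\Theta'(t)=\frac2\pi\cdot\frac{1-\cos t}{t^2}=\frac2\pi\int_0^1(1-\zeta)\cos(\zeta t)\,d\zeta.
\end{equation}
It increases from $-1$ to $1$, and all its derivatives are bounded by $1$. The standard deviation $\sigma(\omega)$ of $\Theta(\omega G)$ satisfies $\sigma(\omega)/\omega\to1/\pi$ as $\omega\to0^+$ and $\sigma(\omega)\to1$ as $\omega\to\infty$. Let $P$ be the Taylor polynomial of degree $s$ of $t\mapsto\Theta(\omega t)$. Since $\|G\|_{L_q}\le\sqrt q$ for $q\ge2$,
\begin{equation}\label{eq:taylor}
\|\Theta(\omega G)-P(G)\|_{L_q}\le\frac{\big(\omega\sqrt{q(s+1)}\big)^{s+1}}{(s+1)!}\le\Big(e\omega\sqrt{\frac q{s+1}}\Big)^{s+1}.
\end{equation}
Using this with $q=2$ and $q=p$, we obtain that for every $0<\omega\le\frac1{30}\sqrt{s/p}$,
\begin{equation}
\sqrt{v_s(p)}\ge\frac{\sigma(\omega)-\min\{e^2\omega^2,0.01\}}{1.01}.
\end{equation}
Taking for $\omega$ the minimum of $\frac1{30}\sqrt{s/p}$ and a small universal constant proves the lower bound in \eqref{eq:vbounds}. Taking for $\omega$ a large universal constant shows that $v_s(p)>\frac12$ for $s\ge C_1p$. Finally, \eqref{eq:taylor} gives $\lim_sv_s(p)\ge\sigma(\omega)^2$ for every $\omega$, while $v_s(p)\le1$ because $p\ge2$.
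\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Lp}]
We claim that for $\varphi(t)=|t|^p$,
\begin{equation}\label{eq:Lpthresholds}
\forall\ k\in\{1,\ldots,d+1\},\qquad\e_k=v_{\lfloor d/k\rfloor}(p).
\end{equation}
Both sides vanish for $k=d+1$, so let $k\le d$. A Gaussian polynomial of degree at most $\lfloor d/k\rfloor$ becomes a model of degree $d$ if all its variables are given the weight $k$. Hence $\e_k\ge v_{\lfloor d/k\rfloor}(p)$. Conversely, once the signs and the Gaussian variables of weight less than $k$ are frozen, a model $\Phi$ has degree at most $\lfloor d/k\rfloor$ in the remaining variables. Thus
\begin{equation}
\E(\Phi-\E_{<k}\Phi)^2\le v_{\lfloor d/k\rfloor}(p)\,\E\big[(\E_{<k}|\Phi|^p)^{2/p}\big]\le v_{\lfloor d/k\rfloor}(p)\,(\E|\Phi|^p)^{2/p}
\end{equation}
by Jensen's inequality, and \eqref{eq:Lpthresholds} follows.

Now let $k=\lfloor d/s\rfloor$. We have $\lfloor d/(k+1)\rfloor<s$ and $\e$ is not a critical value, so $\e>\e_{k+1}$. If $k\ge1$, then $\lfloor d/k\rfloor\ge s$, so $\e<\e_k$. Theorem \ref{thm:main} therefore gives all the asserted bounds except the logarithmic lower bound. That one follows by counting, as in \cite{EIS23}. If $\|h-x_i\|_{L_2}^2<\e$, then $\hat h(\{i\})^2>(1-\e)\|h\|_{L_2}^2$, so a given $h$ approximates at most $1/(1-\e)$ of the functions $x_1,\ldots,x_n$. On $N$ fixed query points these functions produce at most $2^N$ lists of answers. Hence $(1-\delta)n\le2^N/(1-\e)$.

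Finally, \eqref{eq:vbounds} gives $s\ge\max\{1,p\e/400\}$. If $\e<c_1$, it also gives $s\le1+2p\e/c_1$. If $c_1\le\e\le\frac12$, then $s\le1+C_1p\le1+C_1p\e/c_1$.
\end{proof}

\section{Concluding remarks}\label{sec:3}

We end with some explicit thresholds, a geometric reformulation and the questions that remain open. Throughout, $G$ is a standard Gaussian variable.

\medskip

\noindent{\bf 1.} When $p$ is an even integer, the value $s=2$ never occurs in Theorem \ref{thm:Lp}. For even $p\ge4$ and $d\ge3$, the first jump goes directly from $n^d$ to $n^{\lfloor d/3\rfloor}$.

\begin{proposition}\label{prop:even}
If $p\ge4$ is an even integer, then $v_1(p)=v_2(p)=((p-1)!!)^{-2/p}<v_3(p)$. Moreover, $v_3(4)>0.72$. In particular, \eqref{eq:p4} holds.
\end{proposition}

\begin{proof}
Let $P$ be a Gaussian polynomial of degree at most $2$ with variance $\sigma^2>0$. After a rotation, $U=P-\E P$ has the form $\sum_j\big(a_jG_j+\lambda_j(G_j^2-1)\big)$, and $\sigma^2=\sum_j(a_j^2+2\lambda_j^2)$. With $z_j=1-2\ii\lambda_jt$, the characteristic function of $U$ is $\phi(t)=\prod_jz_j^{-1/2}\exp\big(-\ii\lambda_jt-a_j^2t^2/(2z_j)\big)$. Differentiating,
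\begin{equation}
\phi'(t)=-\sigma^2t\,\phi(t)\chi(t),\qquad\text{where}\qquad\chi(t)=\frac1{\sigma^2}\sum_j\Big(\frac{2\lambda_j^2+a_j^2/2}{z_j}+\frac{a_j^2/2}{z_j^2}\Big).
\end{equation}
The function $\chi$ is the characteristic function of a mixture $U'$ of real multiples of gamma variables. Take $U'$ independent of $U$. Comparing Taylor coefficients, we get $\E[U\psi(U)]=\sigma^2\E\psi'(U+U')$ for every polynomial $\psi$. (This says that $U+U'$ has the zero bias distribution of \cite{GR97}.)

For even $j$, let $\mu_j=\min_{b\in\R}\E(U+b)^j$. If $j\ge2$, the minimizer $b$ satisfies $\E(U+b)^{j-1}=0$, so
\begin{equation}
\mu_j=\E\big[U(U+b)^{j-1}\big]=(j-1)\sigma^2\,\E(U+U'+b)^{j-2}\ge(j-1)\sigma^2\mu_{j-2}.
\end{equation}
As $\mu_0=1$, we conclude that $\E P^p\ge(p-1)!!\,\sigma^p$, with equality for $P=\sigma G$. This identifies $v_1(p)$ and $v_2(p)$.

The cubic $P_\theta=G-\theta(G^3-3G)$ has variance $1+6\theta^2$, and the derivative of $\E P_\theta^p$ at $\theta=0$ equals $-p(p-2)\E G^p<0$. Hence $v_3(p)>v_1(p)$. For $\theta=0.1$ the variance is $1.06$ and the fourth moment is $2.1588$, so $v_3(4)\ge1.06/\sqrt{2.1588}>0.72$.
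\end{proof}

\noindent{\bf 2.} Theorem \ref{thm:main} shows exactly which Orlicz conditions can replace boundedness in \cite{EI22} at all accuracies. They are the conditions that no nondegenerate Gaussian variable satisfies.

\begin{corollary}
Fix a Young function $\varphi$, $d\in\N$ and $\delta\in(0,1)$. If $\E\varphi(\sigma G)=\infty$ for every $\sigma>0$, then $\Q(\ms C_\varphi^{n,d},\e,\delta)=O(\log n)$ for every $\e>0$. Otherwise, $\Q(\ms C_\varphi^{n,d},\e,\delta)\asymp n^d$ for all small enough $\e>0$.
\end{corollary}

\begin{proof}
If $\E\varphi(\sigma G)$ is finite for some $\sigma>0$, then by convexity it is at most $1$ for a smaller $\sigma>0$. The model $\sigma Z_1$ with $\kappa_1=d$ then shows that $\e_d>0$. Conversely, suppose that $\e_1>0$. Then some model with $\E\varphi(\Phi)\le1$ depends on a Gaussian variable. By Fubini's theorem, we can freeze the other variables to obtain a nonconstant polynomial $P$ of one variable with $\E\varphi(P(G))<\infty$. This forces $\varphi$ to be finite everywhere. For some $\sigma>0$ we have $|P(t)|\ge\sigma|t|$ for all large $|t|$, and so $\E\varphi(\sigma G)<\infty$. Both assertions now follow from Theorem \ref{thm:main}.
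\end{proof}

For instance, the condition $\E\exp(|f|^\alpha)\le2$ gives logarithmic learning at every accuracy when $\alpha>2$. At the borderline $\alpha=2$, all the thresholds merge into one, which does not depend on the degree.

\begin{corollary}
Fix $d\in\N$ and $\delta\in(0,1)$. The number of random queries needed to learn the functions of degree at most $d$ with $\E\exp(f^2)\le2$ is of order $n^d$ if $\e<\frac38$, and is $O(\log n)$ if $\e>\frac38$.
\end{corollary}

\begin{proof}
Take $\varphi(t)=e^{t^2}-1$. We have $\E e^{\sigma^2G^2}=(1-2\sigma^2)^{-1/2}$ for $\sigma^2<\frac12$, so the model $\sqrt{3/8}\,Z_1$ with $\kappa_1=d$ gives $\e_d\ge\frac38$. Now let $\Phi$ be any model with $\E e^{\Phi^2}\le2$. A polynomial of degree at least $2$ grows at least quadratically on an open cone. Hence $\Phi(y,\cdot)$ is affine for every sign vector $y$, and we denote its variance by $\sigma(y)^2$. Removing its constant term can only decrease $\E e^{\Phi(y,Z)^2}$, by symmetry and convexity. Jensen's inequality now gives
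\begin{equation}
2\ge\E\big(1-2\sigma(Y)^2\big)^{-1/2}\ge\big(1-2\E\sigma(Y)^2\big)^{-1/2}.
\end{equation}
Thus $\e_1\le\frac38$, and Theorem \ref{thm:main} applies.
\end{proof}

\noindent{\bf 3.} The thresholds also describe the metric entropy of these classes, which was studied for bounded functions in \cite{EIS23}. Let $r_m$ be the infimum of the radii for which $2^m$ balls of $L_2$ cover $\ms C_p^{n,d}$, where $p\in[2,\infty)$. Fix $1\le k\le d$, and let $m=m(n)$ satisfy $m/(n^{k-1}+\log n)\to\infty$ and $m/n^k\to0$. Then
\begin{equation}
\lim_{n\to\infty}r_m^2=v_{\lfloor d/k\rfloor}(p)\asymp\min\Big\{1,\frac d{kp}\Big\},
\end{equation}
with universal implied constants. In view of \eqref{eq:Lpthresholds}, the upper bound on the limit is Proposition \ref{prop:net}, and the lower bound follows from \eqref{eq:cover-learn} and Theorem \ref{thm:main}(ii). The order of magnitude is given by Proposition \ref{prop:v}.

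\medskip

\noindent{\bf 4.} Three points are left open. The constant in Theorem \ref{thm:main}(i) comes from compactness, and we have no explicit bound for it outside the range of Theorem \ref{thm:bernstein}. The algorithm behind Theorem \ref{thm:main}(i) searches through a net, and we do not know whether the intermediate exponents can be attained in polynomial time. Finally, we have not determined the query complexity when $\e$ equals one of the thresholds.

\end{document}
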